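# Allocation with costly inspection under an unknown i.i.d. prior: a tight 4/5 guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal allocates goods without money and can inspect any agent's report at a common cost. The agents' types are non-negative, independent and identically distributed with finite mean, but she does not know their distribution. We give one dominant-strategy mechanism that earns at least 4/5 of the Bayesian optimum under every such distribution. This holds for any number of agents and goods, and under any matroid constraint on the winners. The constant is best possible among direct mechanisms, already for two agents and one good. The same mechanism gives a constant approximation of the max–min problem for an arbitrary set of priors, answering a question of Bayrak, Güler and Pınar. More agents do not remove the loss: with one good, the best guarantee of a direct mechanism is below 0.867 in large markets. More goods do: the best such guarantee valid for all matroids of rank $k$ is $1-(\gamma+o(1))/\sqrt k$, where $\gamma=0.1699\ldots$.

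**Keywords:** optimal allocation; costly inspection; ambiguity; prior-independent mechanisms; submodular functions

## 1. Introduction

This paper asks how much a principal who allocates by inspection loses from not knowing the type distribution. Consider the dean in Ben-Porath *et al.* [3], who has one position to fill. Every department wants it and privately knows how valuable its candidate is. The dean cannot charge the departments, but she can pay to check a claim. If she knows the distribution of values, a favoured-agent mechanism is optimal. One department gets the position unchecked unless a rival reports above a cut-off, in which case the highest report wins and is checked. The cut-off depends on the distribution, which a dean will seldom know.

Bayrak *et al.* [1] introduced ambiguity into this problem by maximizing the worst-case payoff over a finite set of i.i.d. priors on $\{1,\dots,m\}$. They solved the case in which one prior is stochastically dominated by all the others. For two arbitrary priors they obtained the ratio $1-1/\mu_{\min}$, where $\mu_{\min}$ is the smaller mean. This ratio is good for large means but vanishes as $\mu_{\min}$ approaches 1. They asked for a constant ratio, and for extensions to any number of priors, to ambiguity averse agents and to smooth ambiguity.

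We address these questions through a more demanding one. What fraction of the optimum of a principal who *knows* the prior can a single direct mechanism secure under *every* prior? For i.i.d. non-negative types with finite mean and a common inspection cost, we prove the following.

1. The fraction 4/5 is attainable in dominant strategies, for any number of agents and any matroid constraint on the winners (Theorem 1). Hence 4/5 is attainable for the max–min problem with any set of priors (Corollary 1).
2. With one good, the best fraction is exactly 4/5 for two agents. It is below 0.9 for any larger number of agents, and below 0.867 for all sufficiently large numbers (Theorem 2).
3. The best fraction valid for all matroids of rank $k$ is $1-(\gamma+o(1))/\sqrt k$. Here $\gamma=\max_{x>0}x\Phi(-x)$, and $\Phi$ is the standard normal distribution function (Theorem 3).

The mechanism estimates the cut-off from the reports of the non-favoured agents and perturbs it at random. The difficulty is that the same reports are then compared with the estimate, so the two are dependent. We control this dependence by submodularity, which reduces the 4/5 bound to one inequality for binomial variables.

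The closest work after [1] is that of Bayrak *et al.* [2], who find max–min optimal mechanisms when bounds on supports or means are known. Their mechanisms use those bounds and are not compared with the optimum prior by prior. For known priors, see [3,17] for one good, [5] for identical goods and [11] for goods of different qualities. Unknown priors appear in [6], for repeated allocation with audits, and in [13], where the other agents' reports are used to tune the verification of self-reported competence. We know of no earlier constant prior-independent guarantee for the model of [3].

Our criterion comes from auction theory [7–9], as does the idea of learning from rival bids [15]. There, in contrast with Theorem 2, the second-price auction has ratio at least $1-1/n$ for $n$ regular i.i.d. bidders [8]. The constant $\gamma$ and the two-point testing argument behind it are familiar from statistical treatment choice [10,16].

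## 2. Model

There are $n$ agents. The feasible sets of winners are the independent sets of a matroid with rank function $r$ and rank $k\ge1$. For $k$ identical goods, $r(C)=\min\{|C|,k\}$; the setting of [1] has one good. We put $d=n-k$ and assume $d\ge1$, since otherwise everyone can be served unchecked.

Serving agent $i$ is worth $t_i$ to the principal. The types $t_i$ are independent draws from a *prior* $F$, by which we mean any distribution on $[0,\infty)$ with mean $\mu\in(0,\infty)$. Each agent maximizes his probability of being served. An inspection costs $K>0$ and reveals the type, and a winner caught lying forfeits his good.

A direct mechanism maps each profile $t$ of reported types, measurably, to a random feasible set of winners and a subset of them to inspect. Let $a_i(t)$ be the probability that $i$ wins and $s_i(t)\le a_i(t)$ the probability that he wins unchecked. Let $A_i(t_i)$ and $S_i(t_i)$ be their expectations over the other types. The mechanism is incentive compatible under $F$ if

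$$A_i(x)\ge S_i(y)\qquad\text{for all } i \text{ and all } x,y \text{ in the support of } F. \tag{1}$$

Its payoff is

$$W(F)=\mathrm E\sum_i\big[(t_i-K)a_i(t)+Ks_i(t)\big].$$

We write $V(F)$ for the largest payoff subject to (1).

### 2.1 *Structure of the optimal solution*

Fix a basis $B$ and number the agents so that $B=\{d+1,\dots,n\}$. Its members are *favoured*, and agents $1,\dots,d$ are *challengers*. For $j\in B$ define the *rival report*

$$Z_j=\max\Big\{\min_{i\in C}t_i:\ C\subseteq\{1,\dots,j-1\},\ j\in\operatorname{span}(C\cup\{j+1,\dots,n\})\Big\},$$

with $Z_j=0$ if there is no such $C$. Since $B$ is independent, every such $C$ contains a challenger, so $Z_j\le\max_{i\le d}t_i$. With one good, $Z_n$ is simply the highest challenger report.

Let $H(z)=\{i:t_i>z\}$. For $z\ge0$, we have $Z_j>z$ exactly when $j$ is spanned by $\{i\in H(z):i<j\}\cup\{j+1,\dots,n\}$.

**Lemma 1.** *For $z\ge0$ and $X\subseteq B$,*

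$$r(H(z)\cup X)\ge|X|+\#\{j\in B\setminus X:\max(t_j,Z_j)>z\},$$

*with equality if $X=\emptyset$.*

*Proof.* Let $G=H(z)\cup X$. Start from $G\cup B$, which has rank $k$, and delete the elements of $B\setminus G$ in increasing order. Deleting $j$ lowers the rank by one exactly when $j$ is not spanned by $\{i\in G:i<j\}\cup\{j+1,\dots,n\}$. A drop at $j$ therefore requires $j\notin X$, $t_j\le z$ and $Z_j\le z$. If $X=\emptyset$, these conditions are also sufficient. ∎

A *favoured-basis mechanism* has two steps.

- It chooses a set $X\subseteq B$ of *exempt* agents, who win unchecked. Whether $j\in X$ may depend only on $t_1,\dots,t_{j-1}$ and on independent randomness.
- It extends $X$ to a basis greedily, in decreasing order of reports, and inspects every added agent.

A liar can obtain a good only by being exempt, and his own report does not affect his exemption. Truth-telling is therefore a dominant strategy for every realization of the randomness.

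Define

$$L(z)=\mathrm E(z-t_1)^+=\int_0^zF(x)\,dx,$$

and let $\tau$ be the unique solution of $L(\tau)=K$. This is the cut-off of [3]. The next proposition carries the known solution [3,5] over to our setting. Its upper bound uses the scores $\max(t_i,\tau)-K$ associated with that solution (see [11]).

**Proposition 1.** *We have $V(F)=k\mu+\sum_{j\in B}\mathrm E(L(Z_j)-K)^+$. Every favoured-basis mechanism satisfies*

$$W(F)\ge k\mu+\sum_{j\in B}\mathrm E\big[(L(Z_j)-K)\mathbf 1\{j\notin X\}\big]. \tag{2}$$

*Proof.* The agents added greedily have total type $\int_0^\infty(r(H(z)\cup X)-|X|)\,dz$. By Lemma 1 this is at least $\sum_{j\in B\setminus X}\max(t_j,Z_j)$. The realized payoff is thus at least

$$\sum_{j\in B}t_j+\sum_{j\in B\setminus X}\big((Z_j-t_j)^+-K\big).$$

Since $t_j$ is independent of the pair $(Z_j,\mathbf 1\{j\in X\})$, inequality (2) follows. The choice $X=\{j:Z_j\le\tau\}$ shows that $V(F)$ is at least the stated value.

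Conversely, (1) and $K=\mathrm E(\tau-t_i)^+$ give $K\,\mathrm ES_i(t_i)\le \mathrm E[A_i(t_i)(\tau-t_i)^+]$. Hence every incentive compatible mechanism has

$$W(F)\le\mathrm E\sum_ia_i(t)\big(\max(t_i,\tau)-K\big).$$

These weights are non-negative because $\tau\ge L(\tau)=K$. By Lemma 1, the heaviest independent set has weight

$$k(\tau-K)+\int_\tau^\infty r(H(z))\,dz=\sum_{j\in B}\big(\max(t_j,Z_j,\tau)-K\big).$$

Taking expectations and using $\mathrm E\max(t_j,z)=\mu+L(z)$ finishes the proof. ∎

## 3. Optimal guarantees under ambiguity

Call a direct mechanism *prior-independent* if it satisfies (1) under every prior. Its *ratio* is $\inf_F W(F)/V(F)$. Let $\rho(n,k)$ be the supremum of these ratios for $n$ agents and $k$ identical goods. Let $\rho_k$ be the infimum of the corresponding supremum over all matroids of rank $k$.

As in [1], agents report only their types. Our impossibility results do not cover mechanisms that ask informed agents to report the prior itself.

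### 3.1 *The solution approach*

By Proposition 1, the principal would like to exempt $j$ exactly when $L(Z_j)\le K$. Algorithm 1 replaces $L$ by a perturbed estimate.

---

**Algorithm 1** A prior-independent mechanism

1. **If** $d\ge2$, draw $\eta$ uniformly from $[-3/2,1]$ and set
$$\hat L(z)=\frac1{d-1}\sum_{i=1}^d(z-t_i)^+,\qquad X=\Big\{j\in B:\ \hat L(Z_j)+\frac{\eta Z_j}{d}\le K\Big\}.$$
2. **If** $d=1$, draw $\eta$ uniformly from $[-1/4,1]$ and set $X=\{j\in B:\eta Z_j\le K\}$.
3. Serve $X$ unchecked. Extend $X$ greedily to a basis and inspect the added agents.

---

We analyse the algorithm one level $x\ge0$ at a time. Write

$$p=F(x),\qquad q=1-p,\qquad \lambda=dq,$$

suppressing the argument $x$. Thus $\int_0^\infty\lambda\,dx=d\mu$. Define also

$$N(x)=\#\{i\le d:t_i>x\},\qquad J(x)=\#\{j\in B:Z_j>x\},$$

$$\bar J(x)=\mathrm E[J(x)\mid t_1,\dots,t_d],\qquad h(x)=\mathrm EJ(x).$$

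The variable $N(x)$ is binomial with mean $\lambda$ and variance $\lambda p$. The next lemma limits the dependence between the sample and the rival reports. It rests on the standard self-bounding property of submodular functions (see [4] for self-bounding functions).

**Lemma 2.** *For $0\le x\le y$:*

*(a) $J(x)\le k\,\mathbf 1\{N(x)\ge1\}$ and $p\,h(x)\le\lambda$;*

*(b) $\operatorname{Cov}(N(x),J(y))\le p\,h(y)$;*

*(c) $\operatorname{Var}\bar J(y)\le h(y)$.*

*Proof.* The first part of (a) follows from $Z_j\le\max_{i\le d}t_i$. For the second part we take $y=x$ below. Put $u=F(y)$ and note that $J(y)$ is a function of the set $H(y)$. If $u=0$, this set is deterministic and $p=0$, so the assertions are trivial. Assume $u>0$.

Let $R$ contain each element of $B$ independently with probability $1-u$. For $C\subseteq\{1,\dots,d\}$, let $f(C)$ be the expectation of $J(y)$ when $H(y)=C\cup R$. The event $Z_j>y$ does not depend on whether $j\in R$, so the equality in Lemma 1 gives

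$$\mathrm E\,r(C\cup R)=k(1-u)+uf(C). \tag{3}$$

Therefore $f$ is submodular, $f(\emptyset)=0$, and the increments $\partial_if(C)=f(C\cup\{i\})-f(C\setminus\{i\})$ lie in $[0,1/u]$. It follows that

$$f(C)\le|C|/u,\qquad \sum_{i\in C}\partial_if(C)\le f(C).$$

Now take $C=H(y)\cap\{1,\dots,d\}$, so that $f(C)=\bar J(y)$. The expectation of the first inequality completes (a). Since $\partial_if(C)$ is independent of $t_i$, the second gives

$$(1-u)\sum_{i\le d}\mathrm E\,\partial_if(C)\le h(y). \tag{4}$$

We have $f(C)=f(C\setminus\{i\})+\mathbf 1\{t_i>y\}\,\partial_if(C)$, and the indicators of $t_i>x$ and $t_i>y$ have covariance $p(1-u)$. Hence

$$\operatorname{Cov}(N(x),J(y))=p(1-u)\sum_{i\le d}\mathrm E\,\partial_if(C),$$

and (b) follows from (4). Finally, the Efron–Stein inequality [4, Theorem 3.1] for independent indicators reads

$$\operatorname{Var}f(C)\le u(1-u)\sum_{i\le d}\mathrm E(\partial_if(C))^2.$$

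Since $0\le u\,\partial_if\le1$, part (c) also follows from (4). ∎

For $d\ge2$, the estimation error has the representation

$$\hat L(z)-L(z)=\frac1d\int_0^z\Delta(x)\,dx,\qquad \Delta(x)=\frac d{d-1}\big(\lambda+p-N(x)\big). \tag{5}$$

### 3.2 *The ratio 4/5*

**Theorem 1.** *For every matroid and every $K>0$, Algorithm 1 is truthful in dominant strategies and satisfies $W(F)\ge\frac45V(F)$ for every prior $F$.*

*Proof.* Algorithm 1 is a favoured-basis mechanism, so it is truthful. Let $\psi_j$ be the probability, given the types, that $j\notin X$. Put

$$g_j=L(Z_j)-K,\qquad \ell_j=\tfrac45g_j^+-\psi_jg_j.$$

By Proposition 1 it suffices to prove

$$\sum_{j\in B}\mathrm E\,\ell_j\le k\mu/5. \tag{6}$$

If $Z_j=0$, then $\ell_j=0$. Assume $Z_j>0$ and drop the index $j$.

Suppose first that $d=1$, so that $\psi=\frac45(1-K/Z)^+$. Since $-K\le g\le Z-K$, for either sign of $g$ we have

$$\ell\le\tfrac45K(1-K/Z)^+\le Z/5\le t_1/5.$$

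This gives (6).

Now let $d\ge2$ and $D=\int_0^Z\Delta(x)\,dx$. Then $\psi$ equals $\frac{2}{5Z}(Z+D+dg)$ truncated to $[0,1]$. Consequently

$$\ell\le\frac2{5Z}\,|g|\,\big(Z\pm D-d|g|\big)^+,$$

with the plus sign if $g\le0$, that is if $Z\le\tau$, and the minus sign otherwise. Maximizing over $|g|$ and applying the Cauchy–Schwarz inequality, we get

$$\ell\le\frac{(Z\pm D)^2}{10\,d\,Z}\le\frac1{10d}\int_0^Z(1\pm\Delta(x))^2\,dx.$$

Summing over $j$ yields

$$\sum_{j\in B}\ell_j\le\frac1{10d}\int_0^\infty\Big[(1+\Delta(x))^2J(x)-4\Delta(x)J(\max(x,\tau))\Big]dx.$$

For $y\ge x$, Lemma 2(b) gives

$$\mathrm E[\Delta(x)J(y)]=\frac d{d-1}\big(p\,h(y)-\operatorname{Cov}(N(x),J(y))\big)\ge0.$$

We may therefore drop the second term in expectation. By Lemma 2(a),

$$\sum_{j\in B}\mathrm E\,\ell_j\le\frac k{10d}\int_0^\infty\mathrm E\big[(1+\Delta(x))^2\mathbf 1\{N(x)\ge1\}\big]dx.$$

As $\int_0^\infty\lambda\,dx=d\mu$, the following claim proves (6).

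**Claim 1.** *For all $d\ge2$ and $q\in[0,1]$, we have $\mathrm E[(1+\Delta)^2\mathbf 1\{N\ge1\}]\le2\lambda$.*

*Proof.* Put $\delta=1/d$ and

$$U=2-\delta+(1-\delta)\lambda,\qquad Q=(2-\delta)^2-\lambda-\delta(1-\delta)\lambda^2.$$

Then $1+\Delta=(U-N)/(1-\delta)$ and

$$\mathrm E(U-N)^2=(U-\lambda)^2+\lambda p=Q+2\lambda(1-\delta)^2.$$

The event $N=0$ contributes $p^dU^2$ to this expectation, so the claim is equivalent to $Q\le p^dU^2$. For $d=2$,

$$p^2U^2-Q=q\,(q-\tfrac12)^2(q+2)\ge0.$$

Let $d\ge3$, so that $0<\delta\le1/3$. By continuity we may assume $q<1$. We expand

$$p^{-d}=(1-\delta\lambda)^{-1/\delta}=\sum_{i\ge0}\pi_i\lambda^i,\qquad \pi_i=\frac1{i!}\prod_{l=0}^{i-1}(1+l\delta).$$

For $i\ge2$, the coefficient of $\lambda^i$ in $Qp^{-d}$ is $\pi_{i-2}\beta_i/(i(i-1))$, where

$$\beta_i=(2-\delta)^2(1+(i-2)\delta)(1+(i-1)\delta)-i(1+(i-2)\delta)-i(i-1)\delta(1-\delta).$$

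This gives $U^2-Qp^{-d}=(1-\delta)\lambda\sum_{i\ge0}b_i\lambda^i$ with the following coefficients, where the inequalities use $\delta\le1/3$:

$$\begin{aligned}
b_0&=1-\delta,\\
b_1&=-\delta+\delta^2/2\ \ge\ -\delta,\\
6b_2&=-(1+3\delta^2-2\delta^3)\ \ge\ -(1+\delta),\\
24b_3&=\delta(1+\delta)(4-13\delta+6\delta^2)\ >\ 0,\\
120b_4&=1+15\delta+9\delta^2-51\delta^3-22\delta^4+24\delta^5\ \ge\ 1+11\delta,\\
720b_5&=2+36\delta+115\delta^2-10\delta^3-297\delta^4-86\delta^5+120\delta^6\ \ge\ 2+36\delta.
\end{aligned}$$

Since $b_2<0<b_3$, we have $\beta_3>0>\beta_4$. Moreover, $\beta_i$ is a quadratic in $i$ with negative leading coefficient $-\delta(2-\delta)(1-\delta)^2$. Hence $\beta_i<0$ for all $i\ge4$, that is, $b_i>0$ for all $i\ge3$. It follows that

$$\sum_{i\ge0}b_i\lambda^i\ge1-\delta-\delta\lambda-\frac{1+\delta}6\lambda^2+\frac{1+11\delta}{120}\lambda^4+\frac{1+18\delta}{360}\lambda^5.$$

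The right side is affine in $\delta$, so it suffices to check its sign for all $\lambda\ge0$ at $\delta=0$ and $\delta=1/3$. At $\delta=0$ it is at least $(\lambda^2-10)^2/120+1/6>0$. At $\delta=1/3$, multiplying by 360 and setting $v=\lambda-3/2$ gives

$$240-120\lambda-80\lambda^2+14\lambda^4+7\lambda^5=v^2\Big(7\lambda^3+35\lambda^2+\frac{357}4\lambda+109\Big)+\frac{99}{16}v+\frac{129}{32}.$$

This is at least $109v^2+\frac{99}{16}v+\frac{129}{32}$, which is positive because its discriminant is negative. The claim and the theorem are proved. ∎

**Corollary 1.** *Let $\mathcal P$ be any non-empty set of priors. Algorithm 1 attains at least 4/5 of the best value of $\inf_{F\in\mathcal P}W(F)$ among direct mechanisms satisfying (1) for all $F\in\mathcal P$. The same holds for every non-decreasing, positively homogeneous function of $(W(F))_{F\in\mathcal P}$.*

*Proof.* Under each $F\in\mathcal P$, any such mechanism earns at most $V(F)$, while Algorithm 1 earns at least $\frac45V(F)$. ∎

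The second statement covers the certainty equivalent of the smooth ambiguity model [12] with a power function. Since truth-telling is dominant for every realization, Algorithm 1 also remains truthful, with the same payoff, when the agents are ambiguity averse.

The algorithm is asymptotically optimal under each fixed prior as well. For $d\ge2$, let $\varphi(z)=|L(z)-K|$ if exactly one of the inequalities

$$L(z)>K,\qquad \hat L(z)+\eta z/d>K$$

holds, and let $\varphi(z)=0$ otherwise. Then $\varphi(z)\le|\hat L(z)+\eta z/d-L(z)|$. Proposition 1 and (5) give

$$V(F)-W(F)\le\sum_{j\in B}\mathrm E\,\varphi(Z_j),\qquad \varphi(z)\le\frac1d\int_0^z\big(2|N(x)-\lambda|+4\big)dx. \tag{7}$$

**Proposition 2.** *For $d\ge2$, Algorithm 1 satisfies*

$$V(F)-W(F)\le8k\int_0^\infty\min\{q,\sqrt{q/d}\}\,dx.$$

*In particular, $W(F)/V(F)\to1$ for each fixed prior as $n-k\to\infty$.*

*Proof.* By (7) and Lemma 2(a), the difference is at most

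$$\frac kd\int_0^\infty\big(2\,\mathrm E|N(x)-\lambda|+4\,\mathrm P(N(x)\ge1)\big)dx.$$

Now use $\mathrm E|N-\lambda|\le2\min\{\lambda,\sqrt\lambda\}$ and $\mathrm P(N\ge1)\le\min\{\lambda,\sqrt\lambda\}$. The limit follows from $V(F)\ge k\mu$ and dominated convergence. ∎

*Example 1.* Take one good, five agents and $K=5$. If the challengers report $(10,0,0,0)$, Algorithm 1 always inspects the winner. If they report $(10,6,5,4)$, it inspects with probability $2/5$. If they report $(10,9,8,7)$, the favoured agent wins unchecked. The highest report is the same in all three cases. The other reports tell the principal how much she would lose by ignoring it.

### 3.3 *Limits with one good*

The convergence in Proposition 2 cannot be made uniform over priors by any prior-independent mechanism.

**Theorem 2.** *We have $\rho(2,1)=4/5$, and $4/5\le\rho(n,1)<9/10$ for all $n\ge3$. Moreover,*

$$\limsup_{n\to\infty}\rho(n,1)\le1-\frac1{3+e^{3/2}}<0.867.$$

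*Proof.* The lower bounds are Theorem 1. For the upper bounds we first derive two facts valid for any $k$.

Let $F_q$ put mass $q\in(0,1)$ on $m>0$ and mass $p=1-q$ on $0$. Fix a prior-independent mechanism with ratio $\rho$. Under $F_q$, let $Y_q$ be the expected number of winners of type $m$, and $I_q$ the expected number of these who are inspected. The expected number of winners of type 0 is $p\sum_iA_i(0)\le k-Y_q$. So (1) and the definition of $W$ give

$$Y_q-I_q=q\sum_iS_i(m)\le\frac qp(k-Y_q),\qquad W(F_q)\le mY_q-KI_q. \tag{8}$$

The first inequality rearranges to $Y_q\le kq+pI_q$. Together with Proposition 1, we obtain

$$W(F_q)\le kqm+(pm-K)I_q,\qquad V(F_q)=kqm+(pm-K)^+h(0). \tag{9}$$

With one good, $h(0)=1-p^{n-1}$.

*Two agents.* Let $m=2K$ and $\alpha=a_1(0,m)+a_2(m,0)$. Letting $q\to1$ in (1) gives $s_1(m,m)+s_2(m,m)\le\alpha$. In this limit $W$ is at most $K(1+\alpha)$ and $V$ equals $2K$. Hence $2\rho\le1+\alpha$.

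We also have $Y_q\le pq(2-\alpha)+q^2$. By (8),

$$W(F_q)\le KY_q+K(Y_q-I_q)\le K\big(pq(2-\alpha)+q^2+q/p\big).$$

As $q\to0$, $V(F_q)/q\to3K$, so $3\rho\le3-\alpha$. Adding the two inequalities gives $5\rho\le4$.

*Three or more agents.* Fix $\theta\in(0,1)$ and choose $m$ with $(n-1)(m-K)=\theta m$. Consider the $n$ profiles with exactly one report $m$ and all other reports 0. Let $(n-1)\iota$ be the sum, over these profiles, of the probability that the agent reporting $m$ wins and is inspected. Then

$$I_q\ge(n-1)\iota\,qp^{n-1},\qquad \lim_{q\to0}I_q/q=(n-1)\iota.$$

Letting $q\to0$ in (9) gives $\rho(1+\theta)\le1+\theta\iota$.

Next take $q=(1+\theta)/n$. Then $K-pm=pm/(n-1)>0$, and (9) gives $\rho\le1-p^n\iota$. Eliminating $\iota$, we find

$$1-\rho\ge\Big[1+\frac1\theta+\Big(1-\frac{1+\theta}n\Big)^{-n}\Big]^{-1}.$$

For $\theta=1/3$, the bracket decreases in $n$ and equals $9.832$ at $n=3$. For $\theta=1/2$, it tends to $3+e^{3/2}$. ∎

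### 3.4 *Many goods*

Recall that $\gamma=\max_{x>0}x\Phi(-x)$. Below, $c$ denotes an absolute constant that may change from line to line.

**Theorem 3.** *As $k\to\infty$, $\rho_k=1-(\gamma+o(1))/\sqrt k$. More precisely:*

*(i) For every matroid with $d\ge2$, Algorithm 1 has ratio at least $1-\gamma/\sqrt k-c\,(k^{-2/3}+1/d)$.*

*(ii) For every matroid, the favoured-basis mechanism that exempts $j$ when $\frac1{j-1}\sum_{i<j}(Z_j-t_i)^+\le K$ has ratio at least $1-\frac1k\sqrt{\min\{k,\ d(1+\ln k)\}}$.*

*(iii) If $k\to\infty$ and $n/k\to\infty$, then $\rho(n,k)\le1-(\gamma-o(1))/\sqrt k$.*

*Proof.* The formula for $\rho_k$ follows from the three parts. Use (i) when $d>k^{2/3}$, (ii) when $d\le k^{2/3}$, and (iii) for the reverse inequality. Since $V(F)\ge k\mu$, in (i) and (ii) it suffices to bound $(V(F)-W(F))/(k\mu)$.

*Part (i).* Lemma 2(a) gives

$$p\,h^2\le k\lambda,\qquad h=qh+ph\le qk+\lambda=nq,\qquad \int_0^\infty h\,dx\le n\mu. \tag{10}$$

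Let $\nu$ and $\bar\nu$ be the measures on $(0,\infty)$ giving $(x,\infty)$ the masses $h(x)$ and $\bar J(x)$, respectively. Put $w=k^{2/3}$ and $z^*=\inf\{z\ge0:h(z)\le w\}$. Then $h(z^*)\le w$ by right continuity, and $h>w$ on $[0,z^*)$.

The function $\varphi$ depends only on $\eta$ and the challengers' types, and $\varphi(0)=0$. So (7) gives

$$V(F)-W(F)\le\int\mathrm E\varphi\,d\nu+\mathrm E\int_{(z^*,\infty)}\varphi\,d\bar\nu+\mathrm E\int_{(0,z^*]}\varphi\,d(\bar\nu-\nu). \tag{11}$$

The first term is the value the bound would have if the sample and the rival reports were independent. The other two account for their dependence.

*First term.* We use Nagaev's non-uniform Berry–Esseen theorem [14] in the following form. If $\xi$ is a sum of i.i.d. centred variables bounded in absolute value by $a$, and $\xi$ has standard deviation $\sigma>0$, then

$$|\mathrm P(\xi\ge x\sigma)-\Phi(-x)|\le\frac{ca}{\sigma(1+|x|^3)}\qquad\text{for all real }x.$$

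Hence $\sup_{y>0}y\,\mathrm P(\xi\ge y)\le\gamma\sigma+ca$. This also holds if $\sigma=0$.

Fix $z$, and let $\xi=\hat L(z)-\mathrm E\hat L(z)$ have standard deviation $\sigma(z)$. Here we can take $a=2z/d$. Moreover,

$$|\mathrm E\hat L(z)-L(z)|+|\eta|z/d\le4z/d.$$

So $\varphi(z)>0$ requires $\pm\xi\ge|L(z)-K|-4z/d$, where the sign is that of $K-L(z)$. It follows that

$$\mathrm E\varphi(z)\le\gamma\sigma(z)+cz/d.$$

By (5) and Minkowski's inequality, $\sigma(z)\le\frac1{d-1}\int_0^z\sqrt{\lambda p}\,dx$. By (10), the first term of (11) is therefore at most

$$\frac\gamma{d-1}\int_0^\infty\sqrt{\lambda p}\;h\,dx+\frac cd\int_0^\infty h\,dx\ \le\ \frac{\gamma d\mu\sqrt k}{d-1}+\frac{cn\mu}d.$$

Since $\sqrt k/(d-1)\le2n/d$, this is at most $\gamma\mu\sqrt k+cn\mu/d$.

*Second term.* For $y=\max(x,z^*)$, Lemma 2(c) gives

$$\mathrm E\bar J(y)^2\le h(y)^2+h(y)\le(w+1)h(x).$$

By (7), the Cauchy–Schwarz inequality and $ph\le\lambda$, the second term of (11) is at most

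$$\frac1d\int_0^\infty\mathrm E\big[(2|N(x)-\lambda|+4)\,\bar J(\max(x,z^*))\big]dx\le2\mu\sqrt{w+1}+\frac{4n\mu}d.$$

*Third term.* Let $\Gamma=\sup_{x\ge0}|\bar J(x)-h(x)|$ and $M=\lceil k^{1/3}\rceil$. The points $\inf\{z\ge0:h(z)\le ik/M\}$, $i=1,\dots,M$, divide $[0,\infty)$ into at most $M$ intervals, closed on the left and open on the right. On each of them $h$ varies by at most $k/M$.

Both $\bar J$ and $h$ are monotone. So $\Gamma$ is at most $k/M$ plus the largest of at most $2M$ values of $|\bar J-h|$, namely the values at the left endpoints and the left limits at the right endpoints. Each of these has second moment at most $k$, by Lemma 2(c) and bounded convergence. Writing $\|\cdot\|$ for the $L^2$ norm, we get

$$\|\Gamma\|\le k/M+\sqrt{2Mk}\le3w.$$

The function $(\hat L(z)-K)/z$ is increasing, so $\{z:\hat L(z)+\eta z/d>K\}$ is a half-line or is empty. Hence $\varphi$ equals $|L-K|$ on an interval lying on one side of $\tau$, and is zero elsewhere. Each set $\{z\le z^*:\varphi(z)>v\}$ with $v\ge0$ is thus an interval, and its masses under $\bar\nu$ and $\nu$ differ by at most $2\Gamma$. Integrating over $v$ bounds the third term by $2\|\Gamma\|\,\|\sup_{z\le z^*}\varphi(z)\|$.

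For $x<z^*$ we have $p\le\lambda/w$ and $1\le h/w$. By (7) and (10),

$$\Big\|\sup_{z\le z^*}\varphi(z)\Big\|\le\frac1d\int_0^{z^*}\big(2\sqrt{\lambda p}+4\big)dx\le\frac{2\mu}{\sqrt w}+\frac{4n\mu}{dw}.$$

So the third term is at most $12\mu\sqrt w+24n\mu/d$.

Altogether, $V(F)-W(F)\le\mu\big(\gamma\sqrt k+ck^{1/3}+cn/d\big)$. Dividing by $k\mu$ and using $n=k+d$ proves (i).

*Part (ii).* Let $F_j$ be the empirical distribution function of $t_1,\dots,t_{j-1}$. The mechanism compares $\int_0^{Z_j}F_j(x)\,dx$ with $K$. When this differs in outcome from comparing $L(Z_j)$ with $K$, we have $|L(Z_j)-K|\le\int_0^{Z_j}|F_j-F|\,dx$. By Proposition 1, the Cauchy–Schwarz inequality and $ph\le dq$,

$$\begin{aligned}
V(F)-W(F)&\le\int_0^\infty\sum_{j\in B}\mathrm E\big[|F_j(x)-F(x)|\,\mathbf 1\{Z_j>x\}\big]dx\\
&\le\int_0^\infty\Big(h\sum_{j\in B}\frac{pq}{j-1}\Big)^{1/2}dx\ \le\ \mu\Big(d\sum_{i=d}^{n-1}\frac1i\Big)^{1/2}.
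\end{aligned}$$

The last sum has $k$ terms and is at most $\min\{k/d,\ 1+\ln k\}$. This proves (ii).

*Part (iii).* Fix $x>0$. Apply (9) with $m=K/(1-k/n)$ and $q_\pm=(k\pm x\sqrt k)/n$, marking the two priors by the subscripts $\pm$. Then

$$p_\pm m-K=\mp\frac{mx\sqrt k}n,\qquad V_\pm=(1+o(1))\frac{k^2m}n.$$

By (3),

$$h_-(0)=\frac{\mathrm E\min\{k,\mathrm{Bin}(n,q_-)\}-kq_-}{p_-}=(1-o(1))k.$$

For a mechanism with ratio $\rho$, adding the two instances of (9) gives

$$(1-\rho)(V_++V_-)\ge\frac{mx\sqrt k}n\big(h_-(0)-I_-+I_+\big).$$

The numbers $I_\pm$ are expectations of the same $[0,k]$-valued function of the profile. Their difference is at most $k$ times the total variation distance between the two laws of the profile.

The likelihood ratio of these laws is monotone in the number of high types. The distance is therefore the largest gap between the distribution functions of $\mathrm{Bin}(n,q_-)$ and $\mathrm{Bin}(n,q_+)$. By the central limit theorem, it tends to $1-2\Phi(-x)$. Hence

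$$1-\rho\ge\frac{x\Phi(-x)-o(1)}{\sqrt k},$$

uniformly over mechanisms. Choosing the maximizing $x$ proves (iii). ∎

## 4. Concluding remarks

For i.i.d. non-negative types and a common inspection cost, not knowing the prior costs the principal at most one fifth of her optimal payoff, under any matroid constraint. Among direct mechanisms, no smaller loss can be promised in general. With one good the worst-case loss persists however many agents compete, while with $k$ goods and many more agents it is asymptotic to $\gamma/\sqrt k$.

We have not determined $\rho(n,1)$ for $n\ge3$; for large $n$ it lies between $0.8$ and $0.867$. The proofs rely on identical distributions and costs. Finally, although Algorithm 1 keeps its payoff when agents are ambiguity averse, we have not compared it with mechanisms that exploit this aversion to relax (1).
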